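\documentclass[a4paper,11pt]{scrartcl}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of A Priori Error Estimates for the Optimal Control of a
Variational Inequality of the Second Kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meyer and Weymuth proved convergence rates for the linear finite element
approximation of a tracking problem constrained by an elliptic variational
inequality with an $L^1$-term. We give a short proof under the same hypotheses:
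quadratic growth, a bounded desired control, quasi-uniform meshes and a
$W^{2,p}$-regular domain. The proof uses no regularization, no adjoint state and
no Green's function, and it quotes no maximum norm estimate for the Ritz
projection. For the $L^2$-error of the control it yields the orders $h$,
$h^{1-\epsilon}$ and $h^{3/4}|\log h|^{1/6}$ in dimensions one, two and three,
which slightly improves the logarithmic factors.
\end{abstract}

\noindent\textbf{Keywords:} optimal control, variational inequalities of the
second kind, finite elements, barrier functions, Ritz projection

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49M25, 65K15,
65N15, 65N30

\section{Introduction}

We study the finite element approximation of the problem
\begin{equation}\label{P}\tag{P}
\left.\begin{aligned}
&\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}
J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u-u_d\|_{L^2(\Omega)}^2,\\
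&\text{s.t.}\quad (\nabla y,\nabla(v-y))+\|v\|_{L^1(\Omega)}-\|y\|_{L^1(\Omega)}
\ge (u,v-y)\quad\forall v\in H_0^1(\Omega).
\end{aligned}\ \right\}
\end{equation}
Here $u_d$ is bounded and $\Omega\subset\R^d$ is an interval, a polygon that is
$W^{2,p}$-regular for $p<\infty$, or a polyhedron that is $W^{2,p}$-regular for
$p\le6$. The main theorem of Meyer and Weymuth \cite[Theorem~4.5]{MW} concerns a
local solution with quadratic growth. It says that, on quasi-uniform meshes,
discrete local solutions approximate the control in $L^2(\Omega)$ with the orders
$h|\log h|$, $h^{1-\epsilon}|\log h|^{1/2}$ and $h^{3/4}|\log h|^{1/2}$ for
$d=1,2,3$.

Two facts carry this result: an $L^\infty$-error estimate for the state, and a
uniform $L^p$-bound for the optimal controls. In \cite{MW} both are obtained by
smoothing the variational inequality. The first follows Nochetto
\cite{Nochetto}. It requires an analysis of the smoothing error, a regularized
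Green's function and the maximum norm estimate of Schatz and Wahlbin \cite{SW}.
The second requires smoothed control problems, their optimality systems and a
passage to the limit, both before and after discretization. More recently,
Vexler \cite{Vexler} proved state estimates without smoothing for continuous
monotone nonlinearities. His argument retains a linearized dual problem and
quotes the linear maximum norm theory. We know of no later proof of the theorem
for \eqref{P}.

Our proof replaces these tools by three short arguments.
\begin{enumerate}
\item The discrete state is the Ritz projection of the solution $z$ of a Poisson
problem. One truncated test function shows that the state error is at most twice
the Ritz error of $z$ in the maximum norm (Lemma~\ref{lem:barrier}).
\item The Ritz projection commutes with multiplication by a coordinate up to
$O(h)$ in the energy norm. This gives the required bound for the Ritz error
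(Lemmas~\ref{lem:comm} and~\ref{lem:ritz}).
\item The $L^p$-bound for the controls follows from local optimality and the
Lipschitz continuity of the state equation (Proposition~\ref{prop:control}).
\end{enumerate}
From finite element theory we take only the interpolation estimate, the inverse
estimate and the Aubin--Nitsche lemma for Poisson's equation.

Each of the three arguments has predecessors. The barriers in the first are those
used for a posteriori estimates by Nochetto, Siebert and Veeser \cite{NSV}, and
by the same authors with Schmidt \cite{NSSV}. We use them a priori. The function
$z$ is an elliptic reconstruction in the sense of \cite{MN}, see also
\cite{Braess}. For the obstacle problem, Christof \cite{Christof} gave a related
a priori reduction to the Ritz error. The second argument uses superapproximation
\cite{NS}, also called the discrete commutator property \cite{Bertoluzza}, and
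the weight of Natterer \cite{Natterer} and Nitsche \cite{Nitsche}. We have not
found this short way of combining them in the literature. The third is a
difference quotient version of an argument of Mignot \cite{Mignot}, see
\cite[Section~5.2]{HW}. Finally, as in \cite{MW}, the localization to a ball is
taken from \cite{CT} and the comparison of objective values from \cite{MT}.

Section~\ref{sec:prelim} fixes the assumptions and bounds the optimal controls.
Section~\ref{sec:fe} describes the discretization, and Section~\ref{sec:error}
contains the theorem. The state estimate is proved in Appendix~\ref{sec:state}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Problem Statement}

We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $(\cdot,\cdot)$ for the
scalar product of $L^2(\Omega)$, and $a(y,v):=(\nabla y,\nabla v)$. The space
$H_0^1(\Omega)$ carries the norm $\|\nabla\cdot\|_2$, and $H^{-1}(\Omega)$ the
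dual norm. We fix an exponent
\[
p=\infty\ \text{ if } d=1,\qquad p\in(2,\infty)\ \text{ if } d=2,\qquad
p=6\ \text{ if } d=3,
\]
and denote its conjugate by $p'$. Sobolev's inequality and its dual then read
\begin{equation}\label{sobolev}
\|v\|_p\le C\|\nabla v\|_2\quad\forall v\in H_0^1(\Omega),\qquad
\|g\|_{H^{-1}(\Omega)}\le C\|g\|_{p'}\quad\forall g\in L^2(\Omega).
\end{equation}
Constants $C$ may depend on $p$ but never on the mesh size. The following
hypotheses, all contained in those of \cite{MW}, are in force throughout.
\begin{itemize}
\item[i)] $\Omega\subset\R^d$, $d\le3$, is a bounded interval, polygon or
polyhedron. For $s\in\{2,p\}$ it is $W^{2,s}$-regular, that is, the solution
$z\in H_0^1(\Omega)$ of $-\Delta z=g$ lies in $W^{2,s}(\Omega)$ whenever
$g\in L^s(\Omega)$.
\item[ii)] $y_d\in L^2(\Omega)$, $u_d\in L^\infty(\Omega)$ and $\nu>0$.
\end{itemize}
By the closed graph theorem, i) implies
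\begin{equation}\label{regularity}
\|z\|_{W^{2,s}(\Omega)}\le C\|g\|_s,\qquad s\in\{2,p\}.
\end{equation}

\subsection{Known Results}

To treat the continuous and the discrete problem together, let $V$ be any closed
subspace of $H_0^1(\Omega)$. For $u\in L^2(\Omega)$ we consider
\begin{equation}\label{VI}
y\in V,\qquad a(y,v-y)+\|v\|_1-\|y\|_1\ge(u,v-y)\quad\forall v\in V.
\end{equation}
This inequality characterizes the minimizer over $V$ of the continuous, coercive
and strictly convex functional $\frac12a(v,v)+\|v\|_1-(u,v)$. Hence it has a
unique solution $y=S_V(u)$, and $S_V(0)=0$. Testing the inequalities for two
controls with each other's solution and adding them gives
\begin{equation}\label{lipschitz}
\|\nabla(S_V(u_1)-S_V(u_2))\|_2\le\|u_1-u_2\|_{H^{-1}(\Omega)}.
\end{equation}

\begin{lemma}\label{lem:slack}
Let $y=S_V(u)$. Then there is a slack variable $q\in L^\infty(\Omega)$ with
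\[
a(y,v)+(q,v)=(u,v)\quad\forall v\in V,\qquad
|q|\le1\ \text{ and }\ qy=|y|\quad\text{a.e.\ in }\Omega.
\]
\end{lemma}

\begin{proof}
Set $\ell(v):=(u,v)-a(y,v)$ for $v\in V$. Testing \eqref{VI} with $y+v$ gives
$\ell(v)\le\|v\|_1$. By the Hahn--Banach theorem, $\ell=(q,\cdot)$ on $V$ for
some $q$ with $\|q\|_\infty\le1$. Testing \eqref{VI} with $0$ gives
$\int_\Omega(|y|-qy)\,\mathrm dx\le0$. The integrand is nonnegative, so it
vanishes.
\end{proof}

\begin{proposition}\label{prop:control}
Every local minimizer $u\in L^2(\Omega)$ of $f_V(u):=J(S_V(u),u)$ satisfies
\[
\|u-u_d\|_p\le C\|S_V(u)-y_d\|_2
\]
with $C$ independent of $u$ and $V$.
\end{proposition}

\begin{proof}
Let $y=S_V(u)$, $g\in L^2(\Omega)$ and $t>0$. By \eqref{lipschitz} and
\eqref{sobolev} we have $\|S_V(u-tg)-y\|_2\le Ct\|g\|_{p'}$. Expanding the two
squares in $J$, we obtain for small $t$
\[
0\le f_V(u-tg)-f_V(u)\le Ct\|y-y_d\|_2\|g\|_{p'}-t\nu(u-u_d,g)+O(t^2).
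\]
Thus $\nu(u-u_d,g)\le C\|y-y_d\|_2\|g\|_{p'}$. The claim follows because
$L^2(\Omega)$ is dense in $L^{p'}(\Omega)$, whose dual is $L^p(\Omega)$.
\end{proof}

\section{Finite Element Discretization}\label{sec:fe}

Let $\{\mathcal T_h\}$ be a shape-regular and quasi-uniform family of conforming
simplicial meshes of $\Omega$ with mesh size $h\le1/2$. Let
$V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions
that vanish on $\partial\Omega$. We write $S,f$ for $S_V,f_V$ if
$V=H_0^1(\Omega)$, and $S_h,f_h$ if $V=V_h$. Then \eqref{P} is the minimization
of $f$, and its variational discretization is
\begin{equation}\label{Ph}\tag{P$_h$}
\min_{u\in L^2(\Omega)}f_h(u).
\end{equation}

Let $I_h$ be the nodal interpolation operator, and let $R_h$ be the Ritz
projection, that is, the $a$-orthogonal projection of $H_0^1(\Omega)$ onto $V_h$.
We use three textbook estimates, see \cite[Sections~4.4, 4.5 and~5.4]{BS}. For
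$s\in\{2,p\}$, $T\in\mathcal T_h$ and $z\in W^{2,s}(T)$, the interpolation error
$w=z-I_hz$ satisfies
\begin{equation}\label{interpolation}
\|w\|_{L^s(T)}+h\|\nabla w\|_{L^s(T)}+h^{d/s}\|w\|_{L^\infty(T)}
\le Ch^2\|\nabla^2z\|_{L^s(T)}.
\end{equation}
The inverse estimate and the Aubin--Nitsche lemma, which rests on
\eqref{regularity} with $s=2$, state that
\begin{alignat}{2}
\|v_h\|_\infty&\le Ch^{-d/s}\|v_h\|_s&\qquad&\forall v_h\in V_h,\label{inverse}\\
\|v-R_hv\|_2&\le Ch\|\nabla v\|_2&&\forall v\in H_0^1(\Omega).\label{nitsche}
\end{alignat}

\section{Error Analysis}\label{sec:error}

We abbreviate
\[
\rho_2(h):=h^{2-d/2},\qquad
\rho_p(h):=\begin{cases}
h^2,&\text{if } d=1,\\
h^{2-4/p},&\text{if } d=2,\\
h^{3/2}|\log h|^{1/3},&\text{if } d=3.
\end{cases}
\]
Theorem~\ref{thm:state} in the appendix shows that
\begin{equation}\label{state}
\|S(u)-S_h(u)\|_\infty\le C\rho_s(h)\,(1+\|u\|_s)
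\qquad\forall u\in L^s(\Omega),\quad s\in\{2,p\}.
\end{equation}
We apply this estimate twice: with $s=2$ to obtain convergence, and then with
$s=p$ to obtain the rate. Let $\bar u$ be a local solution of \eqref{P}.

\begin{assumption}[Quadratic Growth Condition]\label{ass:growth}
For some $\delta>0$ and some closed ball $B\subset L^2(\Omega)$ of positive
radius centered at $\bar u$,
\[
f(u)\ge f(\bar u)+\delta\|u-\bar u\|_2^2\qquad\forall u\in B.
\]
\end{assumption}

\begin{theorem}[Convergence Rate]\label{thm:main}
Let {\upshape i), ii)} and Assumption~\ref{ass:growth} hold, and let the meshes
be as in Section~\ref{sec:fe}. Then $f_h$ attains its minimum over $B$. There are
$C,h_0>0$ such that, for $h\le h_0$, every minimizer $\bar u_h$ of $f_h$ over $B$
is a local solution of \eqref{Ph} and satisfies
\[
\|\bar u-\bar u_h\|_{L^2(\Omega)}\le
\begin{cases}
Ch,&\text{if } d=1,\\
Ch^{1-2/p},&\text{if } d=2,\\
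Ch^{3/4}|\log h|^{1/6},&\text{if } d=3.
\end{cases}
\]
\end{theorem}

\begin{proof}
By \eqref{lipschitz} and the compact embedding
$L^2(\Omega)\hookrightarrow H^{-1}(\Omega)$, the functional $f_h$ is weakly
sequentially lower semicontinuous. It therefore has a minimizer over $B$. Let
$\bar u_h$ be any such minimizer.

By \eqref{lipschitz} and $S_V(0)=0$, the states $S(u)$ and $S_h(u)$ are bounded
in $L^2(\Omega)$ uniformly in $u\in B$ and $h$. Hence, for $u\in B$,
\[
|f(u)-f_h(u)|=\tfrac12\big|\big(S(u)-S_h(u),\,S(u)+S_h(u)-2y_d\big)\big|
\le C\|S(u)-S_h(u)\|_2 .
\]
Quadratic growth and $f_h(\bar u_h)\le f_h(\bar u)$ now give
\begin{equation}\label{basic}
\begin{aligned}
\delta\|\bar u-\bar u_h\|_2^2
&\le f(\bar u_h)-f_h(\bar u_h)+f_h(\bar u)-f(\bar u)\\
&\le C\max_{u\in\{\bar u,\bar u_h\}}\|S(u)-S_h(u)\|_2 .
\end{aligned}
\end{equation}
Since $B$ is bounded in $L^2(\Omega)$, estimate \eqref{state} with $s=2$ bounds
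the right-hand side by $Ch^{2-d/2}$, which tends to zero. For small $h$ the
control $\bar u_h$ is thus an interior point of $B$, and so a local solution of
\eqref{Ph}. Proposition~\ref{prop:control} then applies to both $\bar u$ and
$\bar u_h$. As $u_d\in L^\infty(\Omega)$, it yields
$\|\bar u\|_p+\|\bar u_h\|_p\le C$. Now \eqref{state} with $s=p$ bounds the
right-hand side of \eqref{basic} by $C\rho_p(h)$, and we take square roots.
\end{proof}

\begin{remark}
The controls $\bar u_h$ in \cite[Theorem~4.5]{MW} are minimizers of $f_h$ over
$B$. For $d=2$ the hypotheses of \cite{MW} allow every finite $p>2$, and the
choice $p\ge2/\epsilon$ gives the order $h^{1-\epsilon}$. Hence
Theorem~\ref{thm:main} contains that result in all three dimensions.
\end{remark}

\appendix
\section{$L^\infty$-Error Estimates for the State}\label{sec:state}

\subsection{Reduction to the Ritz Projection}

\begin{lemma}\label{lem:barrier}
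Let $u\in L^2(\Omega)$, $y=S(u)$ and $y_h=S_h(u)$, and let $q$ and $q_h$ be
associated slack variables from Lemma~\ref{lem:slack}. Let $z\in H_0^1(\Omega)$
solve $-\Delta z=u-q_h$. Then $y_h=R_hz$ and
\[
\|y-y_h\|_\infty\le2\|z-R_hz\|_\infty .
\]
\end{lemma}

\begin{proof}
We have $a(y_h,v_h)=(u-q_h,v_h)=a(z,v_h)$ for all $v_h\in V_h$, so $y_h=R_hz$.
Moreover $-\Delta(y-z)=q_h-q$, and
\begin{equation}\label{monotone}
(q-q_h)(y-y_h)=(|y|-q_hy)+(|y_h|-qy_h)\ge0\quad\text{a.e.\ in }\Omega.
\end{equation}
Set $\eta:=\|z-y_h\|_\infty$, which is finite as $z\in H^2(\Omega)$, and
\[
v_\pm:=\max\{\pm(y-z)-\eta,\,0\}\in H_0^1(\Omega).
\]
Where $v_\pm>0$, we have $\pm(y-y_h)>\eta-|z-y_h|\ge0$, and hence
$\pm(q-q_h)\ge0$ by \eqref{monotone}. Therefore
\[
\|\nabla v_\pm\|_2^2=\pm a(y-z,v_\pm)=\mp(q-q_h,v_\pm)\le0 .
\]
Thus $v_+=v_-=0$. This means $|y-z|\le\eta$, and so $|y-y_h|\le2\eta$.
\end{proof}

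\subsection{Error Estimates for the Ritz Projection}

Let $x_1,\dots,x_d$ be the coordinate functions. The constants below do not
depend on the position of the origin.

\begin{lemma}\label{lem:comm}
For $v\in H_0^1(\Omega)$ and $1\le i\le d$, the function
$K_iv:=R_h(x_iv)-I_h(x_iR_hv)\in V_h$ satisfies
\[
\|\nabla K_iv\|_2\le Ch\|\nabla v\|_2 .
\]
\end{lemma}

\begin{proof}
For $v_h\in V_h$ set $Ev_h:=x_iv_h-I_h(x_iv_h)$. On each element $v_h$ is affine,
so that $|\nabla^2(x_iv_h)|\le2|\nabla v_h|$ there. Hence \eqref{interpolation}
gives
\begin{equation}\label{super}
\|\nabla Ev_h\|_2\le Ch\|\nabla v_h\|_2 .
\end{equation}
Put $e:=v-R_hv$ and $\varphi:=K_iv$. The product rule and one integration by
parts show that $a(x_ie,\varphi)=a(e,x_i\varphi)+2(e,\partial_i\varphi)$. Since
$e$ is $a$-orthogonal to $V_h$, we have $a(e,x_i\varphi)=a(e,E\varphi)$.
Consequently,
\begin{align*}
\|\nabla\varphi\|_2^2=a\big(x_iv-I_h(x_iR_hv),\varphi\big)
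&=a(ER_hv,\varphi)+a(x_ie,\varphi)\\
&=a(ER_hv,\varphi)+a(e,E\varphi)+2(e,\partial_i\varphi).
\end{align*}
Both $\|\nabla R_hv\|_2$ and $\|\nabla e\|_2$ are at most $\|\nabla v\|_2$. By
\eqref{super} and \eqref{nitsche}, each of the last three terms is therefore at
most $Ch\|\nabla v\|_2\|\nabla\varphi\|_2$.
\end{proof}

\begin{lemma}\label{lem:ritz}
For $s\in\{2,p\}$ and $z\in W^{2,s}(\Omega)\cap H_0^1(\Omega)$ we have
\[
\|z-R_hz\|_\infty\le C\rho_s(h)\|z\|_{W^{2,s}(\Omega)} .
\]
\end{lemma}

\begin{proof}
We may assume $\|z\|_{W^{2,s}(\Omega)}=1$. With $w:=z-I_hz$ we have
$z-R_hz=w-R_hw$, and \eqref{interpolation} gives
$\|w\|_\infty\le Ch^{2-d/s}\le C\rho_s(h)$. It remains to bound $R_hw$.

If $d=1$, then $w'$ has mean value zero on every element, so $R_hw=0$. If $s=2$,
then \eqref{inverse}, \eqref{nitsche} and \eqref{interpolation} give
$\|R_hw\|_\infty\le Ch^{-d/2}(\|w\|_2+h\|\nabla w\|_2)\le Ch^{2-d/2}$.

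Now let $d\ge2$ and $s=p$. Place the origin at a mesh vertex where $|R_hw|$ is
maximal, and set $\sigma:=(h^2+|x|^2)^{1/2}$. Then
\[
w=hv_0+\sum_{i=1}^dx_iv_i\qquad\text{with}\qquad
v_0:=\frac{hw}{\sigma^2},\quad v_i:=\frac{x_iw}{\sigma^2},
\]
and all $v_i$ belong to $H_0^1(\Omega)$. The interpolants $I_h(x_iR_hv_i)$ vanish
at the origin. Hence $R_hw$ has the same value there as
\[
\psi:=R_hw-\sum_{i=1}^dI_h(x_iR_hv_i)=hR_hv_0+\sum_{i=1}^dK_iv_i\in V_h .
\]
By \eqref{inverse}, \eqref{sobolev} and Lemma~\ref{lem:comm},
\begin{equation}\label{point}
\|R_hw\|_\infty=|\psi(0)|\le Ch^{-d/p}\|\nabla\psi\|_2
\le Ch^{1-d/p}\sum_{i=0}^d\|\nabla v_i\|_2 .
\end{equation}
Since $h\le\sigma$ and $|x|\le\sigma$, we have
$|\nabla v_i|\le\sigma^{-1}(|\nabla w|+3h^{-1}|w|)$ for $0\le i\le d$. Define $r$
by $1/r+1/p=1/2$. H\"older's inequality and \eqref{interpolation} give
$\|\nabla v_i\|_2\le Ch\|\sigma^{-1}\|_r$. We have $r>2$ if $d=2$ and $r=3$ if
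$d=3$, so polar coordinates and the substitution $t=h+|x|$ yield
\[
\|\sigma^{-1}\|_r\le C\Big(\int_h^{h+\diam\Omega}t^{d-1-r}\,\mathrm dt\Big)^{1/r}
\le\begin{cases}
Ch^{2/r-1}=Ch^{-2/p},&\text{if } d=2,\\
C|\log h|^{1/3},&\text{if } d=3.
\end{cases}
\]
Thus \eqref{point} becomes
$\|R_hw\|_\infty\le Ch^{2-d/p}\|\sigma^{-1}\|_r\le C\rho_p(h)$.
\end{proof}

\subsection{Error Estimates for the Variational Inequality}

\begin{theorem}\label{thm:state}
Let {\upshape i)} hold and let the meshes be as in Section~\ref{sec:fe}. Then
\eqref{state} holds with $C$ independent of $u$ and $h$.
\end{theorem}

\begin{proof}
By \eqref{regularity} and $|q_h|\le1$, the function $z$ of
Lemma~\ref{lem:barrier} satisfies $\|z\|_{W^{2,s}(\Omega)}\le C(1+\|u\|_s)$. Now
combine Lemmas~\ref{lem:barrier} and~\ref{lem:ritz}.
\end{proof}

\begin{remark}
For $d=2$ and a fixed $p$, the order $h^{2-4/p}$ in \eqref{state} is lower than
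the order $h^{2-2/p}|\log h|$ of the auxiliary estimate \cite[Theorem~A.8]{MW}.
This costs nothing in the convergence rate for the control, where $p$ may be
taken arbitrarily large. Lemma~\ref{lem:barrier} itself loses only a factor of
two, so it transfers any sharper maximum norm estimate for Poisson's equation
with $L^p$-data to the variational inequality.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bertoluzza} S.~Bertoluzza. The discrete commutator property of
approximation spaces. \emph{C. R. Acad. Sci. Paris S\'er. I Math.},
329:1097--1102, 1999.

\bibitem{Braess} D.~Braess. A posteriori error estimators for obstacle problems
-- another look. \emph{Numer. Math.}, 101:415--421, 2005.

\bibitem{BS} S.~C. Brenner and L.~R. Scott. \emph{The Mathematical Theory of
Finite Element Methods}. Springer, New York, third edition, 2008.

\bibitem{CT} E.~Casas and F.~Tr\"oltzsch. Error estimates for the finite-element
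approximation of a semilinear elliptic control problem. \emph{Control
Cybernet.}, 31:695--712, 2002.

\bibitem{Christof} C.~Christof. $L^\infty$-error estimates for the obstacle
problem revisited. \emph{Calcolo}, 54:1243--1264, 2017.

\bibitem{HW} F.~Harder and G.~Wachsmuth. M-stationarity for a class of MPCCs in
Lebesgue spaces. arXiv:2110.11693, 2021.

\bibitem{MN} C.~Makridakis and R.~H. Nochetto. Elliptic reconstruction and a
posteriori error estimates for parabolic problems. \emph{SIAM J. Numer. Anal.},
41:1585--1594, 2003.

\bibitem{MT} C.~Meyer and O.~Thoma. A priori finite element error analysis for
optimal control of the obstacle problem. \emph{SIAM J. Numer. Anal.},
51:605--628, 2013.

\bibitem{MW} C.~Meyer and M.~Weymuth. A priori error analysis for an optimal
control problem governed by a variational inequality of the second kind.
arXiv:2011.12199, 2020.

\bibitem{Mignot} F.~Mignot. Contr\^ole dans les in\'equations variationelles
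elliptiques. \emph{J. Funct. Anal.}, 22:130--185, 1976.

\bibitem{Natterer} F.~Natterer. \"Uber die punktweise Konvergenz finiter
Elemente. \emph{Numer. Math.}, 25:67--77, 1975.

\bibitem{Nitsche} J.~A. Nitsche. $L_\infty$-convergence of finite element
approximations. In \emph{Mathematical Aspects of Finite Element Methods}, Lecture
Notes in Math. 606, pages 261--274. Springer, Berlin, 1977.

\bibitem{NS} J.~A. Nitsche and A.~H. Schatz. Interior estimates for
Ritz--Galerkin methods. \emph{Math. Comp.}, 28:937--958, 1974.

\bibitem{Nochetto} R.~H. Nochetto. Sharp $L^\infty$-error estimates for
semilinear elliptic problems with free boundaries. \emph{Numer. Math.},
54:243--255, 1988.

\bibitem{NSSV} R.~H. Nochetto, A.~Schmidt, K.~G. Siebert, and A.~Veeser.
Pointwise a posteriori error estimates for monotone semi-linear equations.
\emph{Numer. Math.}, 104:515--538, 2006.

\bibitem{NSV} R.~H. Nochetto, K.~G. Siebert, and A.~Veeser. Pointwise a
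posteriori error control for elliptic obstacle problems. \emph{Numer. Math.},
95:163--195, 2003.

\bibitem{SW} A.~H. Schatz and L.~B. Wahlbin. On the quasi-optimality in
$L_\infty$ of the $\mathring H^1$-projection into finite element spaces.
\emph{Math. Comp.}, 38:1--22, 1982.

\bibitem{Vexler} B.~Vexler. A priori error estimates for finite element
discretization of semilinear elliptic equations with non-Lipschitz
nonlinearities. arXiv:2411.06926, 2024.

\end{thebibliography}
\end{document}
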